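# The Jaccard Median of a Few Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Jaccard median problem is NP-hard, but the known reductions use many input sets. We ask what an exact solution costs when the number $m$ of sets is small and the universe is large. We (a) solve the problem, also in its weighted form, in time $2^{m^2}$ times a polynomial and (b) show that the exponent cannot be lowered to $o(m^2)$, even for distinct sets of equal size, unless cliques of logarithmic size in $N$-node graphs can be found in time $N^{o(\log N)}$. We also show that the weighted problem is W[1]-hard when parameterized by the dimension.

## 1 Introduction

The Jaccard similarity of two sets is $J(X,Y)=|X\cap Y|/|X\cup Y|$, and $1-J$ is a metric. For non-negative vectors, the intersection and the union become sums of coordinatewise minima and maxima. A Jaccard median of $m$ sets on $n$ elements, or of $m$ vectors on $n$ coordinates, minimizes the total distance to them.

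Späth [14] proved that every coordinate of an optimal median is copied from some input, which leaves $m^n$ candidates. Watson [15] gave a descent method. Chierichetti, Kumar, Pandey, and Vassilvitskii [3] obtained a PTAS, proved NP-hardness, and ruled out an FPTAS unless P = NP.

In both reductions of [3], the number of sets grows polynomially with the universe. A consensus problem often has the opposite shape, as when a few annotators outline one object in an image with millions of pixels. Applied to the cells of the Venn diagram, Späth's argument still leaves up to $2^{2^m}$ candidates. How does the cost of the exact median really grow with $m$?

**Our results.** We first show that every optimal median is the outcome of a weighted vote among the inputs, with no ties. Listing the possible outcomes solves the problem in time $2^{m^2}$ times a polynomial (Theorem 3.1). Searching a grid of voting weights gives a $(1+\epsilon)$-approximation in time $(m/\epsilon)^{O(m)}$ times a polynomial (Theorem 4.1).

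Our main result shows that the quadratic exponent is real, provided that logarithmic cliques are hard to find. We reduce $k$-Clique on $N$ nodes, in polynomial time, to the Jaccard median of only $O(k+\log N)$ distinct sets of equal size (Theorem 5.1). Let Log-Clique be the case $k\le 3\log_2N$ (cf. [12]). A median algorithm with running time $2^{o(m^2)}\mathrm{poly}(n)$ would solve Log-Clique in time $N^{o(\log N)}$. We know of no such algorithm, and one would refute the planted clique hypothesis of [10]. It would also refute the Exponential Time Hypothesis, but we do not rely on that hypothesis, since a refutation of it has recently been claimed (see [4, Appendix B]).

Finally, we consider many weighted vectors in low dimension. This problem is W[1]-hard with parameter $n$. Moreover, Späth's $m^n$ cannot be improved to $f(n)m^{o(n)}$ times a polynomial unless Subset Sum has subexponential algorithms (Appendix A).

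**Related work.** Later work on Jaccard aggregation includes a PTAS for the center [1], coresets [2], and calibrated surrogates [17]. Li and Deshpande [9] solve the median problem when the elements of a random input set are independent. We know of no earlier study of the exact problem parameterized by $m$ or by the dimension.

Our exact algorithm follows the standard method for low-rank convex maximization, which enumerates the regions of a hyperplane arrangement [6, 11]. The closest lower bounds concern zonotopes. Froese, Grillo, Hertrich, and Stargalla [7] prove W[1]-hardness of zonotope non-containment, and they survey recent results of the same kind for norm maximization. Like them, we test an edge by looking at the sum of two coordinates. Those reductions can use large numbers in the generators, whereas an element of a set system carries only $m$ membership bits.

Spreading large coefficients in binary over extra rows is a known device in integer programming [8, 13]. Here the extra rows would also enter the quadratic objective, and neutralizing them is the main step of our proof. Rohwedder and Węgrzycki [13] ask whether an exponent near $m^2$ is needed for 0/1 integer programs and for Closest String. Our result does not address those problems.

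## 2 Preliminaries

The input consists of non-zero vectors $V_1,\dots,V_m\in\mathbb Q_{\ge0}^n$, with sets viewed as binary vectors. Let $s_j=\sum_iV_j(i)$ and $[m]=\{1,\dots,m\}$. We write poly for a fixed polynomial in the input length.

**Definition 2.1. (Jaccard median)** *For $M\in\mathbb R_{\ge 0}^n$, let*
$$J(M,V_j)=\frac{\sum_i\min(M(i),V_j(i))}{\sum_i\max(M(i),V_j(i))},\qquad F(M)=\sum_jJ(M,V_j),\qquad D(M)=m-F(M).$$
*An* optimal median *minimizes $D$. A $(1+\epsilon)$-*approximate median *does so within a factor $1+\epsilon$.*

Identify a vector $X$ with the region $\{(i,y):0<y\le X(i)\}$. The numerator and the denominator above then measure an intersection and a union.

**Definition 2.2. (Cells and selections)** *For $\emptyset\ne P\subseteq[m]$, let $\mu_P$ be the measure of the points that lie in the region of $V_j$ exactly when $j\in P$. If $\mu_P>0$, we call $P$ a* cell. *A* selection *$x$ assigns to each cell a number $x_P\in[0,\mu_P]$. For a selection, set*
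$$t=\sum_Px_P,\quad a_j=\sum_{P\ni j}x_P,\quad u_j=t+s_j-a_j,\quad J_j=\frac{a_j}{u_j},\quad F(x)=\sum_jJ_j .$$

The number $q$ of cells is at most $\min(2^m-1,nm)$. For sets, $q\le n$.

An optimal median has $F\ge1$, since each input does. It has no mass outside the cells, because cutting that mass off would increase $F$. It therefore defines a selection of the same value.

Call a selection *monotone* if it takes each cell entirely or not at all, and takes every cell $P'\supseteq P$ whenever it takes $P$. The set $\{j:V_j(i)\ge y\}$ shrinks as $y$ grows. Hence a monotone selection is the region of a vector whose $i$th coordinate is $0$ or some $V_j(i)$. For binary inputs this vector is a set.

## 3 An exact algorithm for the Jaccard median

We begin with the structure of the optimum. The convexity in a single variable used below is Späth's observation [14]. For $\lambda\in\mathbb R^m$, write $\lambda(P)=\sum_{j\in P}\lambda_j$.

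**Lemma 3.1.** *Let $x$ be a selection maximizing $F$. Set $\lambda_j=(t+s_j)/u_j^2$ and $\theta=\sum_ja_j/u_j^2$. For every cell $P$, the number*
$$g_P=\lambda(P)-\theta=\sum_{j\in P}\frac1{u_j}-\sum_{j\notin P}\frac{J_j}{u_j}$$
*is non-zero. If $g_P>0$ then $x_P=\mu_P$, and if $g_P<0$ then $x_P=0$.*

*Proof.* The two expressions agree because $t+s_j=u_j+a_j$. Vary $x_P$ alone. For $j\in P$, the numerator $a_j$ grows at unit rate and $u_j$ is constant. For $j\notin P$, the numerator is constant and $u_j$ grows at unit rate. So $F$ is convex in $x_P$ and has derivative $g_P$ at $x$. This settles the cases $g_P\neq0$.

If $g_P=0$, then some $j\notin P$ has $a_j>0$, and $F$ is strictly convex in $x_P$. Then $x$ is the strict minimum of $F$ on a segment of positive length, a contradiction. □

Since $\lambda>0$, optimal selections are monotone. Thus optimal selections and optimal medians are the same objects. In particular, each coordinate of an optimal median is $0$ or an input value.

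**Theorem 3.1.** *All optimal weighted Jaccard medians can be listed deterministically in time $(q+1)^m\,\mathrm{poly}\le 2^{m^2}\mathrm{poly}$. For sets, the time is also at most $(n+1)^m\,\mathrm{poly}$.*

*Proof.* In Lemma 3.1 we have $\theta>0$, so we can rescale $\lambda$ to make $\theta=1$. Order the cells and label them *in* or *out* by depth-first search. Keep a partial labeling only if the system
$$\lambda>0,\qquad \lambda(P)>1\ \text{ for $P$ in},\qquad \lambda(P)<1\ \text{ for $P$ out}$$
is feasible, which is decided by linear programming.

The surviving labelings of one depth correspond to distinct regions of an arrangement of at most $q$ hyperplanes in $\mathbb R^m$. Such an arrangement has at most $\sum_{i\le m}\binom qi\le(q+1)^m$ regions [16]. Every complete surviving labeling is a monotone selection, and every optimal selection survives. We evaluate them all and output the best ones. □

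## 4 An approximation scheme for few sets

Next, we show that the voting weights can be perturbed at a quadratic cost. Given $\lambda>0$, sort the cells by decreasing $\lambda(P)$. The $q+1$ prefixes of this order are monotone selections.

**Lemma 4.1.** *Let $x^*$ be optimal and let $\lambda^*$ be its weights from Lemma 3.1. If $\lambda>0$ and $|\lambda_j-\lambda_j^*|\le\gamma\lambda_j^*$ for all $j$, then some prefix for $\lambda$ has value at least $F(x^*)-m\gamma^2$.*

*Proof.* Let $t,u_j,J_j$ refer to $x^*$. Fill the cells in the sorted order until the mass is $t$, and call the result $x$. Let $\Delta_j=a_j(x)-a_j(x^*)$. Among selections of mass $t$, the selection $x$ maximizes $\sum_j\lambda_ja_j$, so $\sum_j\lambda_j\Delta_j\ge0$. Since $J_j=(t+s_j)/u_j-1$,
$$J_j(x)-J_j=\lambda_j^*\Big(\Delta_j+\frac{\Delta_j^2}{u_j-\Delta_j}\Big)\ge\lambda_j^*\Big(\Delta_j+\frac{\Delta_j^2}{t+s_j}\Big).$$
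Summing, and using $\lambda_j^*(t+s_j)=(1+J_j)^2\le4$, we get
$$F(x)-F(x^*)\ge\sum_j\lambda_j^*\Big(\frac{\Delta_j^2}{t+s_j}-\gamma|\Delta_j|\Big)\ge-\frac{\gamma^2}4\sum_j\lambda_j^*(t+s_j)\ge-m\gamma^2 .$$
At most one cell of $x$ is partly filled. By convexity in that variable, either emptying or filling it does not decrease $F$. □

**Theorem 4.1.** *For $0<\epsilon\le1$, a $(1+\epsilon)$-approximate weighted Jaccard median can be found deterministically in time $(m/\epsilon)^{O(m)}\mathrm{poly}$.*

*Proof.* Let $\delta$ be the optimal total distance and let $\hat\delta$ be that of the best input. The triangle inequality gives $\delta\le\hat\delta\le2\delta$. If $\hat\delta=0$, we return that input. Otherwise, set $\eta=\min(1,\hat\delta)$ and $\gamma=\epsilon\eta/(2m)$, so that $m\gamma^2\le\epsilon\delta$.

By Lemma 4.1, it suffices to guess each $\lambda_j^*$ with relative error $\gamma$. Guess an index $i$ maximizing $J_i$, so that $J_i\ge1/m$. Since $J_i\le\min(t,s_i)/\max(t,s_i)$, we have
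$$y_j:=\lambda_j^*(s_i+s_j)=(1+J_j)^2\,\frac{s_i+s_j}{t+s_j},\qquad J_i\le\frac{s_i+s_j}{t+s_j}\le\frac1{J_i}.$$

If $\hat\delta\ge1/2$, then $y_j\in[1/m,4m]$. A grid of step $\gamma/m$ suffices, and it has $O(m^3/\epsilon)$ points.

If $\hat\delta<1/2$, then every $J_j\ge1-\eta$, so $y_j\in[4(1-\eta)^2,\,4/(1-\eta)]$. This interval has left endpoint at least $1$ and length at most $16\eta$. A grid of step $\gamma$ suffices, and it has $O(m/\epsilon)$ points.

We try all grid values of $(y_1,\dots,y_m)$ and return the best prefix found. □

## 5 Hardness of the Jaccard median of few sets

Fix a loopless graph $G$ on the nodes $\{0,\dots,N-1\}$ and an integer $2\le k\le N$. We first build a gadget in which a Euclidean norm checks all the constraints of a clique at once. We then remove its large coefficients (Section 5.1) and realize the result by sets (Section 5.2). All norms are Euclidean unless marked otherwise.

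Let $r$ be the power of two with $2k<r\le4k$. A *test* is a pair $(I,L)$ with $I\subseteq[r]$ and $L\subseteq\mathbb Z$. A vector $w\in\mathbb R^r$ *passes* it if $\sum_{i\in I}w_i\in L$. We use the following $(k+1)^2$ tests, where $i,l\in[k]$ and $a,b$ range over the nodes:

- $I=\{i\}$, with $L$ the set of all $a$;
- $I=\{k+i\}$, with $L$ the set of all $Na$;
- $I=\{i,k+i\}$, with $L$ the set of all $a+Na$;
- $I=\{i,k+l\}$ for $i\ne l$, with $L$ the set of all $a+Nb$ such that $a$ and $b$ are adjacent;
- $I=[r]$, with $L=\{0\}$.

By uniqueness of base-$N$ representations, if $w$ passes all tests then $w_1,\dots,w_k$ form a clique. Conversely, a clique $a_1,\dots,a_k$ gives a passing integer vector. Take $w_i=a_i$ and $w_{k+i}=Na_i$, choose $w_r$ to make the total zero, and set the remaining coordinates to zero. This vector has $\|w\|_1\le\Lambda:=2kN^2$.

Let $v_I\in\{\pm1\}^r$ be positive exactly on $I$. Because of the last test, $w$ passes all tests if and only if $\langle v_I,w\rangle\in2L$ for every test $(I,L)$.

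Take an $r\times r$ Hadamard matrix whose first column is all ones. Let $W$ be the matrix with columns $v_I\circ h$ and $-v_I\circ h$, for every test and every Hadamard column $h$. Here $\circ$ is the entrywise product. The matrix $W$ has $\rho=2r(k+1)^2$ columns $W_1,\dots,W_\rho$, and
$$WW^{\mathsf T}=\rho\,\mathrm{Id},\qquad W\mathbf 1=0.\tag{5.1}$$
For each test $(I,L)$, give the list $L_d=2L$ to its column $W_d=v_I\circ\mathbf1$. Give every other column the list $L_d=\mathbb Z$. For $y\in\mathbb Z$ and $p\in\mathbb Z^\rho$, define
$$\varphi_d(y)=-\rho y^2-[\,y\notin L_d\,],\qquad \Psi(p)=\|Wp\|^2+\sum_d\varphi_d(p_d),$$
where the bracket is $1$ if the condition holds and $0$ otherwise.

**Lemma 5.1.** *If $G$ has a $k$-clique, then some $p^*\in\{-\Lambda,\dots,\Lambda\}^\rho$ has $\|Wp^*\|^2=\rho\|p^*\|^2$ and $p_d^*\in L_d$ for all $d$. Otherwise, $\Psi(p)\le-1$ for all $p\in\mathbb Z^\rho$.*

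*Proof.* By (5.1), $W^{\mathsf T}W/\rho$ is the orthogonal projection onto the row space of $W$. Hence $\|Wp\|^2\le\rho\|p\|^2$, with equality exactly when $p=W^{\mathsf T}w$ for some real $w$.

If there is a clique, take $p^*=W^{\mathsf T}w$ for its passing vector $w$. In general, $\Psi(p)$ is a non-positive integer. If it is zero, then $p=W^{\mathsf T}w$ and $p_d\in L_d$ for all $d$. So $w$ passes all tests, and there is a clique. □

### 5.1 From the gadget to a sign matrix

We will write each $p_d$ in unary, so that the slopes of $\varphi_d$ become linear coefficients. Only a few rows are available to store these coefficients, and every row also contributes a square to the objective. To handle this, we make many copies of each variable and give each copy two binary counters. The difference of the counters is the desired coefficient. Each counter on its own is uniformly distributed, which makes its rows orthogonal to the gadget.

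**Lemma 5.2.** *In time $N^{O(1)}$ one can construct a matrix $A\in\{\pm1\}^{R\times Y}$, a vector $c$ of $R$ even integers, and an integer $T$ with the following properties.*

*i. The first row of $A$ is all ones, $R=\Theta(k+\log N)$, and $|Y|,\|c\|_\infty\le N^{O(1)}$.*

*ii. The maximum of $f(x)=\|Ax\|^2+\langle c,Ax\rangle$ over $x\in\{0,1\}^Y$ is at least $T$ if $G$ has a $k$-clique, and at most $T-1$ otherwise.*

*Proof.* For integers $-\Lambda<z\le\Lambda$, let $\beta_{d,z}=\varphi_d(z)-\varphi_d(z-1)$. The second differences of $\varphi_d$ are at most $-2\rho+2\le0$, so $\beta_{d,z}$ is non-increasing in $z$. Also, $|\beta_{d,z}|\le\Gamma:=2\rho\Lambda$.

Let $Q$ be the least power of two with $Q\ge36r\Gamma^3$. For $0\le\xi<Q$, let $\sigma(\xi)\in\{\pm1\}^{\log_2Q}$ list the binary digits of $\xi$, so that $\xi=\sum_{b\ge0}2^b(1+\sigma_b(\xi))/2$.

Let $Y$ consist of all triples $e=(d,z,\xi)$. There are $\Gamma$ pairs $(d,z)$, so $|Y|=\Gamma Q$. For each triple, put
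$$\xi'=(\xi+\beta_{d,z}+\Gamma)\bmod Q .$$
Call $e$ *wrapped* if $\xi+\beta_{d,z}+\Gamma\ge Q$. At most $2\Gamma^2$ triples are wrapped. The quantity $\xi'-\xi-\Gamma$ equals $\beta_{d,z}$ for unwrapped triples and $\beta_{d,z}-Q$ for wrapped ones.

The column of $A$ at $e$ is
$$\big(1,\ W_d,\ W_d,\ W_d,\ \sigma(\xi),\ \sigma(\xi')\big),$$
so $R=1+3r+2\log_2Q$. Let $A_0,A_1,A_2$ be the blocks with columns $W_d$, $\sigma(\xi)$, and $\sigma(\xi')$. With $t=\sum_ex_e$, define
$$\Phi(x)=\Big(t-\frac{\Gamma Q}2\Big)^2+3\|A_0x\|^2+\|A_1x\|^2+\|A_2x\|^2+3Q\sum_ex_e(\xi'-\xi-\Gamma)+3Q^2\sum_d\varphi_d(-\Lambda).$$
Up to an integer constant, $\Phi$ equals $f$ for the following vector $c$. Its first entry is $-4\Gamma Q$, and it is zero on the three copies of $A_0$. It is $-3Q2^{b-1}$ on row $b$ of $A_1$ and $3Q2^{b-1}$ on row $b$ of $A_2$. These entries are even and have absolute value at most $Q^2$.

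It remains to show that $\max\Phi\ge-Q^2/2$ if there is a clique, and that $\max\Phi\le-Q^2$ otherwise. Let
$$\beta(x)=\sum_ex_e\beta_{d,z}+Q\sum_d\varphi_d(-\Lambda).$$
Then
$$\Phi(x)\le\Big(t-\frac{\Gamma Q}2\Big)^2+3\|A_0x\|^2+\|A_1x\|^2+\|A_2x\|^2+3Q\beta(x),\tag{5.2}$$
with equality if $x$ vanishes on the wrapped triples.

*Suppose there is no clique.* Fix $x$ and put $p_{d,\xi}=\sum_zx_{(d,z,\xi)}-\Lambda$. Since $\beta_{d,z}$ is non-increasing in $z$,
$$\beta(x)\le\sum_{d,\xi}\varphi_d(p_{d,\xi})\le-\rho\|p\|^2.\tag{5.3}$$
Using $\sum_dW_d=0$ and $\sum_\xi\sigma(\xi)=0$, we also have
$$\Big(t-\frac{\Gamma Q}2,\ A_0x,\ A_1x\Big)=\sum_{d,\xi}p_{d,\xi}\,\big(1,\ W_d,\ \sigma(\xi)\big).$$
Consider the matrix whose columns are $(1,W_d,\sigma(\xi))$, one for each pair $(d,\xi)$. By (5.1), its rows are orthogonal and have squared length $\rho Q$. So the vector above has squared norm at most $\rho Q\|p\|^2$. With (5.3), this gives
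$$\Big(t-\frac{\Gamma Q}2\Big)^2+\|A_0x\|^2+\|A_1x\|^2+Q\beta(x)\le0.\tag{5.4}$$

For fixed $(d,z)$, the map $\xi\mapsto\xi'$ is a bijection. We can therefore repeat the argument with the triples grouped by $\xi'$. Dropping the first square, we get
$$\|A_0x\|^2+\|A_2x\|^2+Q\beta(x)\le0.\tag{5.5}$$

Finally, let $p_\xi=(p_{d,\xi})_d\in\mathbb Z^\rho$, so that $A_0x=\sum_\xi Wp_\xi$. By Cauchy–Schwarz, the first inequality of (5.3), and Lemma 5.1,
$$\|A_0x\|^2+Q\beta(x)\le Q\sum_\xi\Psi(p_\xi)\le-Q^2.\tag{5.6}$$
The left sides of (5.4), (5.5), and (5.6) add up to the right side of (5.2). Hence $\Phi(x)\le-Q^2$.

*Suppose there is a clique.* Take $p^*$ from Lemma 5.1, and set $x^*_{(d,z,\xi)}=1$ exactly when $z\le p_d^*$. Then $A_0x^*=QWp^*$ and $\beta(x^*)=-Q\rho\|p^*\|^2$. Therefore $\|A_0x^*\|^2+Q\beta(x^*)=0$.

Obtain $x$ from $x^*$ by zeroing the wrapped triples. The entries of $A_0x^*$ have absolute value at most $\Gamma Q$, and each changes by at most $2\Gamma^2$. So
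$$\|A_0x\|^2\ge\|A_0x^*\|^2-4r\Gamma^3Q,\qquad \beta(x)\ge\beta(x^*)-2\Gamma^3 .$$
Equality holds in (5.2) for $x$, and hence
$$\Phi(x)\ge3\big(\|A_0x\|^2+Q\beta(x)\big)\ge-3(4r+2)\Gamma^3Q\ge-18r\Gamma^3Q\ge-Q^2/2. \qquad\square$$

### 5.2 From a sign matrix to sets of equal size

We now turn each row of $A$ into two sets that share a large core and split $Y$ between them. The choice made on $Y$ has no first-order effect on the total distance. Its second-order effect is exactly $f$.

**Theorem 5.1.** *Given $G$ and $k$, one can construct in time $N^{O(1)}$ a rational number $\tau$ and a family of $m=\Theta(k+\log N)$ distinct sets of equal size on $n=N^{O(1)}$ elements, with the following property. For every $(1+n^{-2})$-approximate median $M$, we have $D(M)\le\tau$ if and only if $G$ has a $k$-clique.*

*Proof.* Take $A,c,T$ from Lemma 5.2. There is one set for each index $j=(i,\pm)$ with $i\in[R]$, so $m=2R\ge4$. Let $Y_{i,\pm}=\{e:A_{ie}=\pm1\}$ and $B=|Y|+\|c\|_\infty$. Define the integers
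$$\kappa_{i,+}=B,\qquad\kappa_{i,-}=B+\frac{c_i}2\qquad(i\ge2),$$
$$\kappa_{1,-}=B,\qquad\kappa_{1,+}=3B-c_1+\sum_{i\ge2}\Big(2B+\frac{c_i}2\Big).$$
Each of them is at least $|Y|$. With $\kappa=\sum_j\kappa_j$, they satisfy
$$2(\kappa_{i,-}-\kappa_{i,+})=c_i\quad(i\ge2),\qquad 2(\kappa_{1,-}-\kappa_{1,+})+\kappa=c_1.\tag{5.7}$$

Take a core $K$ of $C=16\kappa^3$ new elements, and pairwise disjoint blocks $K_j\subseteq K$ of size $\kappa_j$. For each $j$, take a private block $Z_j$ of $\kappa_j-|Y_j|$ further new elements. Set
$$S_j=(K\setminus K_j)\cup Y_j\cup Z_j .$$
These sets are distinct, each has size $C$, and $C\le n\le N^{O(1)}$.

*First we locate the optimum.* The core has total distance $D(K)\le2\kappa/C\le1/10$. So an optimal median has $J_j\ge9/10$ and $C\le u_j\le10C/9$ for all $j$. We apply Lemma 3.1.

An element of $K$ lies in at least $m-1$ sets, so its cell has $g_P\ge(0.9(m-1)-1)/C>0$. A private element lies in one set, so its cell has $g_P\le(1-0.81(m-1))/C<0$. Thus every optimal median has the form $K\cup X$ with $X\subseteq Y$.

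*Next we evaluate such sets.* Let $x$ be the indicator vector of $X$ and let $\ell=Ax$, so that $|X|=\ell_1$. The symmetric difference of $K\cup X$ and $S_{i,\pm}$ has size
$$\Delta_{i,\pm}=2\kappa_{i,\pm}\mp\ell_i .$$
In particular, $\sum_j\Delta_j=2\kappa$. The union of $K\cup X$ and $S_j$ has size $C+y_j$, where $y_j=(\ell_1+\Delta_j)/2\in[0,2\kappa]$. Therefore
$$D(K\cup X)=\sum_j\frac{\Delta_j}{C+y_j}=\frac{2\kappa}C-\frac1{C^2}\sum_j\Delta_jy_j+\frac1{C^2}\sum_j\frac{\Delta_jy_j^2}{C+y_j}.$$
The last sum lies between $0$ and $8\kappa^3/C=1/2$. By (5.7), the other sum is
$$\sum_j\Delta_jy_j=2\sum_j\kappa_j^2+\|\ell\|^2+2\sum_i\ell_i(\kappa_{i,-}-\kappa_{i,+})+\kappa\ell_1=2\sum_j\kappa_j^2+f(x).$$
With $c_0=2\kappa C-2\sum_j\kappa_j^2$, we obtain
$$c_0-f(x)\le C^2D(K\cup X)\le c_0-f(x)+\tfrac12 .$$

So the optimal total distance is at most $(c_0-T+\frac12)/C^2$ if there is a clique, and at least $(c_0-T+1)/C^2$ otherwise. A $(1+n^{-2})$-approximate median exceeds the optimum by at most $1/(10C^2)$. Hence $\tau=(c_0-T+\frac34)/C^2$ has the required property. □

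**Corollary 5.1.** *The following hold even if the algorithm is only required to handle distinct sets of equal size.*

*i. If $(1+\epsilon)$-approximate medians can be found in time $2^{o(m^2)}(n/\epsilon)^{o(m)}\mathrm{poly}(n)$, then Log-Clique can be solved in time $N^{o(\log N)}$. This applies in particular to an exact algorithm with running time $2^{o(m^2)}\mathrm{poly}(n)$.*

*ii. If optimal medians can be found in time $2^{O(m^{2-\gamma})}\mathrm{poly}(n)$ for some $0<\gamma\le1$, then 3-Coloring on $\nu$ nodes can be solved in time $2^{O(\nu^{1-\gamma/2})}$.*

*Proof.* For (i), apply Theorem 5.1 with $k\le3\log_2N$ and $\epsilon=n^{-2}$. Then $m=\Theta(\log N)$ and $n/\epsilon=N^{O(1)}$.

For (ii), split the nodes into $k=\lceil\sqrt\nu\rceil$ groups of size at most $k$. Form a graph whose nodes are the proper colorings of single groups, and join compatible colorings of different groups. This graph has $2^{O(\sqrt\nu)}$ nodes, and its $k$-cliques are the proper 3-colorings. Theorem 5.1 gives $m=O(\sqrt\nu)$ and $n=2^{O(\sqrt\nu)}$. □

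Thus, unless Log-Clique has an $N^{o(\log N)}$ algorithm, none of the exponents in Theorems 3.1 and 4.1 can be improved by more than a constant factor.

## 6 Conclusions

We solved the Jaccard median problem for $m$ inputs in time $2^{m^2}\mathrm{poly}$. We showed that an exponent of order $m^2$ is necessary if Log-Clique has no $N^{o(\log N)}$ algorithm. Our reduction loses a constant factor in the exponent, and the best constant remains open. It would also be interesting to determine the exact exponent of the weighted problem in fixed dimension, starting with the plane.

## Appendix

## A Hardness of the weighted Jaccard median in low dimension

In $d$-SUM we are given lists $L_1,\dots,L_d$, each of at most $N$ non-negative integers written in binary, and a target $T$. We ask whether one number can be chosen from each list so that the total is $T$.

**Theorem A.1.** *$d$-SUM reduces in polynomial time to the weighted Jaccard median of $O(d^2N)$ vectors, with repetitions allowed, in dimension at most $2d+2$.*

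*Proof.* Add lists $\{0\}$ until $d$ is a power of two and at least $2$. Translate the lists and the target so that every list has minimum $0$. We may assume $T\ge0$. Choose an integer $Z$ larger than $T$ and all list entries, and add $Z$ to each list. None of this changes the answer.

Let $A$ be a Hadamard matrix of order $d$ with its all-ones row deleted. Every row of $A$ sums to zero. Writing $t=\sum_iy_i$, we have $\|Ay\|^2=d\|y\|^2-t^2$.

Let $\varphi_i$ be the piecewise linear interpolation of $y\mapsto2Ty-dy^2$ at the points of $L_i$. Its slopes are strictly decreasing integers, all greater than $-2dZ$. So there are positive integers $\omega_{i,v}=O(dZ)$ with
$$\varphi_i(y)=\sum_{v\in L_i\setminus\{0\}}\omega_{i,v}\min(y,v)-2dZ\,y\qquad(0\le y\le Z).$$
For $y\in L_1\times\dots\times L_d$,
$$\Psi(y):=\|Ay\|^2+\sum_i\varphi_i(y_i)=T^2-(t-T)^2 .$$

Let $B$ be the number of pairs $(i,v)$ with $v\in L_i\setminus\{0\}$. Set $\mu=2(B+1)$, $\nu=dZ$, and $\Gamma=\mu(2\nu+(d-1)\nu/2)$. Let $C=(dNZ)^c$ for a sufficiently large absolute constant $c$. We write vectors in $\mathbb R^{d+2}$ as (core; $y$; pad). The input consists of:

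- for each row of $A$ and each sign, $\mu$ copies of the *main* vector $(C;y;0)$, where $y_i=Z$ if the row has that sign at $i$, and $y_i=0$ otherwise;
- for each of the $B$ pairs $(i,v)$, the vector $(0;\,ve_i;\,C^2/(\mu\omega_{i,v}))$, where $e_i$ is the $i$th unit vector;
- the vector $(\Gamma;0;0)$.

There are $m_0=2(d-1)\mu\ge4(B+1)$ main vectors.

By Section 3, each coordinate of an optimal median is $0$ or an input value. If its core is not $C$, or its pad is not $0$, then its similarity to every main vector is at most $1/8$. Its total similarity is then at most $m_0/8+B+1<m_0/2$, while $(C;0;0)$ achieves more than $m_0/2$. So the optimum is $(C;y;0)$ for some $y\in L_1\times\dots\times L_d$.

Consider any point of this form. For a row of $A$, let $\alpha$ and $\beta$ be the sums of $y$ over its positive and negative positions. One pair of main vectors for this row contributes
$$\frac{C+\alpha}{C+\nu/2+\beta}+\frac{C+\beta}{C+\nu/2+\alpha}=2-\frac\nu C+\frac{\nu^2/2+(\alpha-\beta)^2+\nu t/2}{C^2}+O\Big(\frac{\nu^3}{C^3}\Big).$$
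The vector for $(i,v)$ contributes $\mu\omega_{i,v}\min(y_i,v)/C^2+O(\mu^2\omega_{i,v}^2\nu/C^3)$. The last vector contributes $\Gamma/C-\Gamma t/C^2+O(\Gamma\nu^2/C^3)$.

Adding up, the total similarity is an explicit constant plus $\mu\Psi(y)/C^2$. For large enough $c$, the total error is below $1/(4C^2)$. The maximum of $\Psi$ is $T^2$ on yes-instances and at most $T^2-1$ otherwise, so the optimal value decides the instance. □

**Corollary A.1.** *The weighted Jaccard median problem is W[1]-hard when parameterized by the dimension $n$. If it can be solved in time $f(n)\,m^{o(n)}\,\mathrm{poly}$ for some function $f$, then for every $\gamma>0$, Subset Sum on $\nu$ numbers can be solved in time $2^{\gamma\nu}\mathrm{poly}$.*

*Proof.* Clique is W[1]-hard [5], and it has the following standard reduction to $d$-SUM with $d=k+\binom k2$. Use numbers in base $2N+1$, with one digit for each ordered pair $(i,l)$ of distinct indices in $[k]$. List $i$ has a number for each node $a$, with $a$ in all digits $(i,l)$. For $i<l$, list $\{i,l\}$ has a number for each ordered adjacent pair $(a,b)$, with $N-a$ in digit $(i,l)$ and $N-b$ in digit $(l,i)$. The target has $N$ in every digit. No carries occur, so the solutions are exactly the ordered $k$-cliques.

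For the second claim, split the $\nu$ numbers into $d$ nearly equal groups, and let $L_i$ list the subset sums of group $i$. Theorem A.1 gives $m=O(d^22^{\nu/d})$ and $n\le2d+2$. Taking $d$ to be a large enough constant proves the bound. □
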